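# A Computational Threshold for Training Deep Quantum Circuits on Entangled Samples, Assuming Log-Depth Pseudorandom Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Entangling a training sample with a reference system lowers the risk in supervised learning of unitary operators, and simulations suggest that the entanglement entropy of the sample predicts how hard training becomes. We prove a sharp form of this prediction for layered circuits of Pauli rotations that generate the Clifford group efficiently, a class that includes nearest-neighbor hardware-efficient circuits. Let the circuit act in dimension $d=2^n$ and have $p$ parameters, where $d^{1+\gamma}\le p\le d^2$ for a fixed $\gamma>0$. Let $w(k)$ be the sum of the $k$ largest squared Schmidt coefficients of the sample.

For every target, gradient descent with exact gradients and a uniformly random start reaches loss at most $1-w(k)^2+\epsilon$ in $p$ steps, with probability $1-\epsilon$, for $k=p/(d\,\mathrm{poly}(n/\epsilon))$. If pseudorandom functions of logarithmic depth exist, this is optimal among algorithms running in time $\mathrm{poly}(d)$, up to a factor $\mathrm{poly}(n/\epsilon)$ in $k$ and an additive $O(\epsilon)$. The lower bound holds for a distribution of targets that the circuit represents exactly, even if the algorithm is given the target's matrix to $d^{\Omega(1)}$ digits.

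For tensor-power samples of entanglement entropy $E$, the efficiently attainable loss on these targets therefore jumps from nearly one to nearly zero at $p\approx d\,e^{E}$. Under the same assumption, if $p\le d^{2-\gamma}$, no efficient warm start achieves low risk on them.

## 1 Introduction

In supervised learning of a unitary operator $U$, a Parameterized Quantum Circuit (PQC) is adjusted until it agrees with $U$ on given training samples. Entanglement with a reference system makes these samples more informative. A single sample of maximal Schmidt rank determines $U$ up to a phase [1].

Mandl et al. [2] asked what this information costs during training. For optimization over all unitaries, they showed that a maximally entangled sample permits exponentially less improvement in a Frobenius ball than a separable sample with the same initial loss. They also trained PQCs on targets drawn from the same PQC, and found that the improvement followed the entanglement entropy of the sample rather than its Schmidt rank. They proposed using Non-Maximally Entangled (NME) samples of low entropy, either throughout training or as a warm start.

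These findings leave open whether entanglement makes the training problem itself harder. A flat neighborhood need not stop a better optimizer, and counting parameters gives no obstruction when the circuit can represent the target.

We settle this question for deep, efficiently universal PQCs (Section 2.2) with between $d^{1+\gamma}$ and $d^2$ parameters, under a standard cryptographic assumption. An algorithm counts as efficient if its running time is polynomial in $d$, which is the scale of the circuit itself. Up to polylogarithmic factors in the argument of $w$ and a small additive error, the best loss that an efficient algorithm can guarantee on representable targets is

$$1-w(p/d)^2 .$$

Gradient descent with exact gradients attains this value, and that half of the result is unconditional. The other half assumes log-depth pseudorandom functions. It applies to a distribution of representable targets and to every efficient algorithm, whatever loss function, samples or initialization it uses.

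Thus, for one fixed circuit and one distribution of targets, a zero-loss solution always exists, while the entanglement of the sample decides whether low loss can be reached efficiently. For tensor-power samples, the transition occurs when the entanglement entropy crosses $\ln(p/d)$.

Section 2 introduces the model, and Section 3 states the problem. Section 4 presents the results, which are discussed in Section 5. Section 6 covers related work, and Section 7 concludes. All proofs are in the appendices.

## 2 Background

Throughout, $n\ge2$ and $d=2^n$. We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the Euclidean norm of a vector. For a matrix $M$, let $\operatorname{Re}M=(M+M^\dagger)/2$ and $\operatorname{Im}M=(M-M^\dagger)/2i$.

### 2.1 Entangled Training Samples

A training sample is a state $|\alpha\rangle$ of $n$ qubits and a reference system. Let $\rho$ be its reduced state on the $n$ qubits. The eigenvalues $c_1\ge\dots\ge c_d$ of $\rho$ are the squared Schmidt coefficients. The entanglement entropy and the *Schmidt weight* are

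$$E(\alpha)=-\sum_i c_i\ln c_i,\qquad w_\alpha(k)=\sum_{i\le k}c_i .$$

Since $c_i\le 1/i$, the remaining coefficients satisfy

$$\sum_{i>k}c_i^2\le 1/k. \tag{1}$$

As in [2], the loss of a hypothesis $V$ is

$$L_{U,\alpha}(V)=1-|\langle\alpha|U^\dagger V\otimes I|\alpha\rangle|^2=1-|\operatorname{Tr}(\rho U^\dagger V)|^2 .$$

The risk is the average loss over Haar-random unentangled inputs. For a maximally entangled state $|\Phi\rangle$, it satisfies [1]

$$R_U(V)=\frac{d}{d+1}\,L_{U,\Phi}(V). \tag{2}$$

### 2.2 Parameterized Quantum Circuits

A layer is a list $G_0,\dots,G_{b-1}$ of non-identity Pauli strings. We repeat it periodically and set

$$V(\theta)=e^{-i\theta_{p-1}G_{p-1}}\cdots e^{-i\theta_0G_0},\qquad\theta\in\mathbb R^p .$$

The ansatz is *efficiently universal* if every Clifford unitary is, up to a phase, a product of at most $D$ gates $e^{\pm i\pi G_j/4}$, where $b,D\le n^{O(1)}$. We fix such an ansatz. Constants may depend on the exponent in this bound.

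One example is the nearest-neighbor layer consisting of all $\sigma^x_i$, $\sigma^z_i$ and $\sigma^z_i\sigma^z_{i+1}$. Hadamard, phase and adjacent $CZ$ gates are words of constant length in these gates. Every Clifford unitary needs only $O(n^2)$ elementary gates [3], so $D=O(n^3)$ after routing.

A second example alternates $R_X$ and $R_Z$ rotations on all qubits with a fixed chain of $CZ$ gates. Two such rounds form a layer with strings $\sigma^x_i$, $\sigma^z_i$ and $\sigma^z_{i-1}\sigma^x_i\sigma^z_{i+1}$, truncated at the ends of the chain. The first truncated string has weight two. Conjugation by a constant number of the available gates moves a weight-two string one site along the chain. Hence $D=O(n^4)$.

### 2.3 Efficient Learners and Pseudorandom Functions

Fix $\gamma\in(0,1)$ and let $B=\lceil d^{\gamma/10}\rceil$. The *digits* of $U$ are the real and imaginary parts of its entries, rounded down to multiples of $2^{-B}$.

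An *efficient learner* is a nonuniform family of randomized Boolean circuits of size $d^{O(1)}$. It receives the digits of $U$ and outputs a product $\hat V$ of at most $p$ Pauli rotations on the $n$ qubits. The output need not follow the ansatz. Such a learner can compute losses and gradients for samples of its choice, essentially without noise.

**Assumption 1.** There is a keyed family of functions $f:\{0,1\}^\lambda\to\{0,1\}$ with two properties. Each member is computed by a circuit of NOT and two-input AND gates of depth $O(\log\lambda)$. No circuit of size $\lambda^{O(1)}$ with oracle access distinguishes a random member from a random function with advantage more than $\lambda^{-\omega(1)}$.

Such families follow from the decisional Diffie–Hellman assumption [4], and from ring learning with errors with suitable parameters [5]. If the family is secure against quantum circuits, our lower bounds also hold for quantum learners.

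## 3 Motivation and Problem Statement

Specifying an arbitrary unitary on a $k$-dimensional subspace takes about $dk$ real parameters. A circuit with $p$ parameters can therefore be expected to fit about $p/d$ Schmidt vectors of a generic target. Fitting the heaviest ones gives the overlap $w_\alpha(p/d)$.

This count does not describe training, for two reasons. First, it does not say whether an optimizer finds such a fit. The loss is nonconvex, the initial overlap is exponentially small, and Schmidt coefficients of very different sizes are learned at very different speeds. Second, the experiments in [2] use *realizable* targets $U=V(\theta_{\rm target})$. For these targets, the minimal loss is zero for every sample and every $p$.

We therefore ask which loss can be reached efficiently on realizable targets, as a function of $p$ and of the Schmidt coefficients. We show that the count above gives the answer in both directions. The optimizer finds the generic fit, and it cannot in general profit from the existence of an exact one.

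## 4 Optimizing over Circuit Parameters

### 4.1 Loss Reached by Gradient Descent

Let $V_{<j}(\theta)$ be the product of the gates with index below $j$. Then

$$\partial_jV=-iVP_j(\theta),\qquad P_j(\theta)=V_{<j}(\theta)^\dagger G_jV_{<j}(\theta).$$

Define $\mathcal A_\theta(X)=\big(\operatorname{Tr}(XP_j(\theta))\big)_{j<p}$. For every fixed matrix $M$,

$$\nabla_\theta\operatorname{Re}\operatorname{Tr}(MV(\theta))=\mathcal A_\theta\big(\operatorname{Im}(MV(\theta))\big). \tag{3}$$

Thus $\mathcal A_\theta$ converts gradients on the unitary group into gradients in the parameters. For $p<d^2-1$, it annihilates some traceless matrices. Nevertheless, it nearly preserves norms of matrices of low effective rank, up to a common factor.

**Lemma 1.** *Let $p\le d^2$ and $1/d\le\delta\le1/10$, and let $\theta^{(0)}$ be uniform on $[0,2\pi)^p$. There is $Q=(n/\delta)^{O(1)}$ such that the following holds with probability at least $1-1/d$. For all $\theta$ with $\|\theta-\theta^{(0)}\|\le1/Q$ and all traceless Hermitian $X$,*

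$$\Big|\,\|\mathcal A_\theta(X)\|-\sqrt{p/d}\,\|X\|_F\Big|\le O(\delta)\sqrt{p/d}\,\|X\|_F+Q\|X\|_1 .$$

The proof is given in Appendix A.

A comparison of gradient norms alone does not keep the optimizer away from saddle points. For this purpose, we use a second function that is large at every nearly stationary point, good or bad. This function is initially small, and its gradient is essentially no longer than that of the overlap. Gradient descent increases the overlap as fast as possible, so the overlap keeps up with it.

**Theorem 1.** *For an efficiently universal ansatz, there are constants $C_0,C_1$ with the following property. Let $\epsilon\in(0,1)$, let $k\ge1$ be an integer, and suppose*

$$dk\,(n/\epsilon)^{C_1}\le p\le d^2 .$$

*Fix any target $U$ and sample $|\alpha\rangle$. Draw $\theta^{(0)}$ uniformly from $[0,2\pi)^p$ and iterate*

$$\theta^{(t+1)}=\theta^{(t)}-\frac{\epsilon}{C_0\,p}\,\nabla_\theta L_{U,\alpha}\big(V(\theta^{(t)})\big).$$

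*With probability at least $1-\epsilon$, all $t\ge p$ satisfy*

$$L_{U,\alpha}\big(V(\theta^{(t)})\big)\le1-w_\alpha(k)^2+\epsilon .$$

*This bound is first met within distance $O(\epsilon^{-1}\sqrt{dk/p})$ of $\theta^{(0)}$.*

The proof is given in Appendix B. The theorem requires no flatness of, or gap in, the Schmidt coefficients.

The procedure can be implemented as an efficient learner. One replaces $U$ by the unitary nearest to its digits, which changes every loss by at most $d^{O(1)}2^{-B}$. The update map has a bounded Lipschitz constant, so arithmetic with $O(p)$ digits suffices for $p$ steps.

### 4.2 Loss Reachable by Any Efficient Learner

The lower bound uses realizable targets whose entire matrices look Haar random. They must be built without ancilla qubits, since the ansatz has none.

**Lemma 2.** *Suppose Assumption 1 holds, the ansatz is efficiently universal, and $d^{1+\gamma}\le p\le d^2$. There is a distribution $\mathcal D$ of $\theta_{\rm target}$ with two properties.*

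1. *All but the first $\lfloor d^{1+\gamma/2}\rfloor$ angles are independent and uniform.*
2. *No circuit of size $d^{O(1)}$ distinguishes the digits of $V(\theta_{\rm target})$ from those of a Haar-random element of $SU(d)$ with advantage more than $d^{-\omega(1)}$.*

A learner that did substantially better than the parameter count would distinguish the two cases. This gives the converse of Theorem 1.

**Theorem 2.** *Under the hypotheses of Lemma 2, let $U=V(\theta_{\rm target})$ with $\theta_{\rm target}\sim\mathcal D$. There is a constant $C_2$ with the following property. For every efficient learner, every sample $|\alpha\rangle$ fixed before $U$ is drawn, and every $\epsilon\in[1/d,1)$,*

$$L_{U,\alpha}(\hat V)\ge1-w_\alpha\!\left(\frac{C_2\,n\,p}{\epsilon^2d}\right)^{2}-\epsilon$$

*except with probability $d^{-\omega(1)}$.*

Both statements are proved in Appendix C. The sample in Theorem 2 only specifies how the output is scored. The learner may use any other samples to produce it.

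### 4.3 The Entropy Threshold

The arguments of $w_\alpha$ in the two theorems differ by a factor $\mathrm{poly}(n/\epsilon)$. For a tensor power of a two-qubit state, this factor has no asymptotic effect.

**Corollary 1.** *Let the ansatz be efficiently universal. Let $|\alpha\rangle=|\beta\rangle^{\otimes n}$, where $|\beta\rangle$ is a fixed state of one system qubit and one reference qubit, and write $E=E(\alpha)$.*

1. *Let $p=\lceil d^{1+\gamma}\rceil$ and $E<\gamma\ln d$. For every target, gradient descent reaches loss $o(1)$ in $p$ steps with probability $1-o(1)$.*
2. *Let $p=\lceil d^{1+\gamma}\rceil$ and $E>\gamma\ln d$. Under Assumption 1, every efficient learner has loss $1-o(1)$ with probability $1-o(1)$ on the realizable targets of Lemma 2.*
3. *Let $|\beta\rangle$ be NME, and let $v$ be the variance of $-\ln c_i$ under the distribution $(c_1,c_2)$ of $|\beta\rangle$. Let $p=\lceil d\,e^{E+x\sqrt{nv}}\rceil$ for a fixed real $x$. With $\epsilon=1/n$ and the largest admissible $k$, the bounds of Theorems 1 and 2 both converge to $1-\mathsf N(x)^2$, where $\mathsf N$ is the standard normal distribution function.*

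Applying Theorem 2 to the maximally entangled sample also bounds the risk.

**Corollary 2.** *Under the hypotheses of Lemma 2, suppose also that $p\le d^{2-\gamma}$. On the targets of that lemma, every efficient learner has risk $1-o(1)$ with probability $1-o(1)$.*

The proofs are given in Appendix D.

## 5 Discussion

### 5.1 PQC Depth

Mandl et al. observed that the distance to a minimum keeps falling with depth after their expressivity measure has saturated [2]. Theorem 1 suggests an explanation. Polynomially many gates already mix the circuit, whereas the distance bound $\sqrt{dk/p}$ continues to decrease with $p$.

The results also separate two sources of difficulty. Small gradients make training expensive in measurements. The obstruction in Theorem 2 remains when all measurements are free.

### 5.2 NME States and Warm Starts

An NME sample of full Schmidt rank and low entropy appears to combine two advantages. Zero loss on it implies zero risk, and Corollary 1 shows that its loss can be made small. Under Assumption 1, however, these advantages do not combine for the targets of Lemma 2 when $p\le d^{2-\gamma}$. The training loss tends to zero while the risk tends to one.

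Gradually increasing the entanglement does not change this. Any schedule of samples and optimizers that can be simulated in time $\mathrm{poly}(d)$ from the digits of $U$ is covered by Corollary 2. A general guarantee for warm starts in this parameter range must therefore use a property of the target beyond realizability.

### 5.3 Limitations

The results are asymptotic and concern circuits of size exponential in $n$. They make no quantitative claim about the small experiments in [2].

Theorem 1 uses exact gradients and reaches a prescribed accuracy rather than zero loss. Since it assumes $p\le d^2$, it does not give low loss for a maximally entangled sample.

Theorem 2 is conditional. Its targets have a vanishing fraction of structured angles, whereas the experiments in [2] draw all angles at random. Hardness for fully uniform angles remains open.

## 6 Related Work

Kiani et al. [6] found numerically that gradient descent learns unitaries once $p\approx d^2$, and that it typically needs as many parameters for shallow targets. Theorem 2 gives a complexity-theoretic counterpart for deep realizable targets. Larocca et al. [7] and Haug and Kim [8] characterize overparameterization by the rank of Fisher information matrices. The latter observe convergence at about $2dt-t^2$ parameters for $t$ training states. Anschuetz [9] studies the distribution of local minima. These works do not prove convergence of the optimizer from a random start.

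The closest convergence theorem that we know is due to You et al. [10]. They analyze gradient flow for variational eigensolvers with $\mathrm{poly}(d)$ parameters and Haar-random frozen unitaries between the trainable gates. Their theorem covers general gapped Hamiltonians. For the fidelity loss with a separable sample, Theorem 1 needs only $d\,\mathrm{poly}(n/\epsilon)$ parameters, allows local gates, and trains every angle. Explicit synthesis of isometries achieves the count $O(dk)$ [11], so the content of Theorem 1 is that gradient descent comes close to this count. Wang et al. [12] study the separate question of how finite measurement budgets affect entangled data.

Earlier hardness results for PQC training include NP-hardness for designed instances [13] and statistical query bounds [14]. Our reduction follows the natural-proofs argument of Razborov and Rudich [15]. Chia et al. [16] apply such arguments to quantum versions of the minimum circuit size problem. Pseudorandom matrices with small classical circuits are studied in [17], and parallel Kac walks are used for quantum pseudorandomness in [18]. Lemma 2 combines Oliveira's contraction method for Kac's walk [19] with Barrington's construction [20], in the single-qubit form of Ambainis et al. [21].

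Lemma 1 is a restricted isometry statement in the spirit of Liu's theorem for Pauli measurements [22]. Here the measurements are dependent and move with the parameters. Our proof uses covering bounds from perceptron algorithms [23], sequential symmetrization [24], a level-set decomposition similar to that in [25], and Rademacher–Menshov chaining.

## 7 Conclusion

For efficiently universal PQCs with $d^{1+\gamma}\le p\le d^2$, and assuming log-depth pseudorandom functions, the Schmidt weight at about $p/d$ determines the loss that can be guaranteed efficiently on realizable targets. Gradient descent attains this value up to the factors stated above. For tensor-power samples, the entanglement entropy marks the transition between efficient and intractable training.

It remains to determine whether the same threshold holds for uniformly random target parameters, and which additional structure in a target makes warm starts effective.

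## A Gradients Near the Initialization

Write $X^\circ=X-\operatorname{Tr}(X)I/d$. We first establish the mixing properties of the ansatz.

**Lemma 3.** *Let $F$ be a product of consecutive gates with independent uniform angles.*

1. *If $F$ contains at least $b$ gates, then $\mathbb E\,FMF^\dagger=\operatorname{Tr}(M)I/d$ for all $M$.*
2. *There is $m=n^{O(1)}$ such that, if $F$ contains $m$ gates, then every non-identity Pauli string $G$ and Hermitian $X$ satisfy*

$$\mathbb E\operatorname{Tr}(XF^\dagger GF)^2=(1\pm1/d)\,\|X^\circ\|_F^2/d .$$

*Proof.* Averaging conjugation by $e^{-i\theta G_j}$ removes the Pauli strings that anticommute with $G_j$ and fixes the others. Only the identity commutes with all $G_j$, by efficient universality. This proves the first claim.

If a string $S$ anticommutes with $G_j$, averaging maps $S\otimes S$ to $(S\otimes S+S'\otimes S')/2$, where $S'=iG_jS$. Consequently,

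$$\mathbb E(F^\dagger GF)^{\otimes2}=\sum_{S\ne I}\pi(S)\,S\otimes S .$$

The distribution $\pi$ is obtained from a point mass by applying orthogonal projections $\mathsf E_j=(1+\mathsf T_j)/2$. Here $\mathsf T_j$ is the involution of unsigned strings induced by $e^{i\pi G_j/4}$.

We use the usual diameter bound for a spectral gap [26]. Let $f$ be a function on the non-identity strings with sum zero. The Clifford group acts transitively on these strings. Hence the average squared distance between $f$ and its Clifford translates is $2\|f\|^2$, and some translate is at distance at least $\|f\|$. By the triangle inequality, some $j$ satisfies $\|f-\mathsf E_jf\|\ge\|f\|/(2D)$.

Apply the $b$ projections in any order, obtaining $f=f_0,f_1,\dots,f_b$. Some $f_i$ lies in the range of $\mathsf E_j$, so

$$\frac{\|f\|^2}{4D^2}\le\|f-f_i\|^2\le b\sum_l\|f_{l-1}-f_l\|^2=b\big(\|f\|^2-\|f_b\|^2\big).$$

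After $m=O(nb^2D^2)$ gates, each $\pi(S)$ is therefore within $d^{-4}$ of $1/(d^2-1)$. It then equals $(1\pm1/d)d^{-2}$. The claim follows from $\sum_{S\ne I}\operatorname{Tr}(XS)^2=d\|X^\circ\|_F^2$. ∎

Changing the parameters has the same effect as testing each initial $P_j$ against a different matrix $X_j$. We therefore prove an estimate for sequences.

Let $h=\lceil\log_2p\rceil\le2n$. For $0<j<p$, let $j^-$ be $j$ with its lowest nonzero binary digit removed. For $\mathbf X=(X_0,\dots,X_{p-1})$, put

$$Y_0=X_0,\qquad Y_j=X_j-X_{j^-},\qquad\|\mathbf X\|_{\rm v}^2=\sum_j\|Y_j\|_1^2 .$$

Then $X_j$ is the sum of the $Y_i$ over the chain $\mathrm{ch}(j)=\{j,j^-,\dots,0\}$, which has at most $h+1$ elements. Moreover, every index belongs to at most $h$ of the intervals $[j^-,j)$.

**Lemma 4.** *Let $p$, $\delta$ and $\theta^{(0)}$ be as in Lemma 1, and write $P_j=P_j(\theta^{(0)})$. There is $Q_0=(n/\delta)^{O(1)}$ such that, with probability at least $1-1/d$, all Hermitian sequences satisfy*

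$$\Big|\sum_j\operatorname{Tr}(X_jP_j)^2-\frac1d\sum_j\|X_j^\circ\|_F^2\Big|\le\frac{O(\delta)}d\sum_j\|X_j^\circ\|_F^2+Q_0\|\mathbf X\|_{\rm v}^2 .$$

*Proof.* By homogeneity, assume $\|\mathbf X\|_{\rm v}^2=1/(h+1)$. Then $\|X_j\|_1\le1$ for all $j$. The indices $j<m$ contribute at most $m$ to either sum. Split the remaining indices into residue classes modulo $m$, and let $J$ be one class.

*Independent copies.* For $j\in J$, let $F_j$ be the product of the gates with indices in $[j-m,j)$. These blocks are disjoint, and

$$P_j=V_{<j-m}^\dagger F_j^\dagger G_jF_jV_{<j-m}.$$

Define $P_j'$ by replacing only $F_j$ with an independent copy $F_j'$. Set $x_j=|\operatorname{Tr}(X_jP_j)|$ and $x_j'=|\operatorname{Tr}(X_jP_j')|$, both of which lie in $[0,1]$.

*Short descriptions.* Present the matrices to a perceptron in increasing order of $j\in J$. Within each pair $P_j,P_j'$, present first the one whose block has the smaller first angle.

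Represent a matrix $P$ presented at index $j$ by the tuple $\phi=(P\,\mathbf 1[i\in\mathrm{ch}(j)])_{i<p}$. For the trace inner product, $\langle\mathbf Y,\phi\rangle=\operatorname{Tr}(X_jP)$. With the Schatten exponent $q=2n$, define

$$\Psi(\mathbf Z)=\tfrac12\sum_i\|Z_i\|_q^2 .$$

Since $\|P\|_q^2=2$, we have $\Psi(\phi)\le h+1$.

The Ball–Carlen–Lieb inequality [27] states that, for $q\ge2$,

$$\tfrac12\big(\|Z+H\|_q^2+\|Z-H\|_q^2\big)\le\|Z\|_q^2+(q-1)\|H\|_q^2 .$$

It makes $\eta\mapsto\Psi(\mathbf Z+\eta\phi)-(q-1)\eta^2\Psi(\phi)$ concave. Hence, with $A=q(h+1)$,

$$\Psi(\mathbf Z+\eta\phi)\le\Psi(\mathbf Z)+\eta\langle\nabla\Psi(\mathbf Z),\phi\rangle+A\eta^2 .$$

Fix a margin $\xi>0$ and start from $\mathbf Z=0$. The perceptron predicts $\langle\nabla\Psi(\mathbf Z),\phi\rangle$. If this differs from $\langle\mathbf Y,\phi\rangle$ by more than $\xi$, it records a mistake. It then adds $\pm\xi\phi/(2A)$ to $\mathbf Z$, with the sign of the true value minus the prediction.

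Each mistake lowers $\Psi(\mathbf Z)-\langle\mathbf Y,\mathbf Z\rangle$ by at least $\xi^2/(4A)$. This quantity starts at zero and is at least $-\frac12\sum_i\|Y_i\|_1^2\ge-\frac12$. There are thus at most $\mu=\lceil2A/\xi^2\rceil$ mistakes.

Call the list of their positions and signs a *code*. There are at most $(4p+1)^\mu$ codes. A code determines every prediction from the matrices presented so far, without reference to $\mathbf X$.

*Comparison of level sets.* Take a threshold $y=(1+\delta)^{-l}\in[1/p,1]$ with integer $l$, and let $\xi=\delta y$. Fix a code. Let $\chi_j$ and $\chi_j'$ indicate whether the predictions for $P_j$ and $P_j'$ exceed $y$ in absolute value. Write $\nu=\sum_J\chi_j$ and $\nu'=\sum_J\chi_j'$.

Condition on the earlier angles, the earlier copies, and the unordered pair of blocks at $j$. A fair coin then decides which block is the original. Therefore,

$$\mathbb E\exp\!\Big(\pm\delta(\chi_j-\chi_j')-\tfrac{\delta^2}2(\chi_j+\chi_j')\Big)\le1$$

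under this conditioning. Multiply over $j$ and apply Markov's inequality. Then take a union bound over the codes, the $O(n/\delta)$ thresholds and the $m$ classes. With probability at least $1-1/(2d)$, all of them satisfy

$$|\nu-\nu'|\le\tfrac\delta2(\nu+\nu')+O(n^3\delta^{-3}y^{-2}).$$

Let $N(y)=\#\{j\in J:x_j>y\}$, and define $N'$ likewise. For the code produced by $\mathbf X$, we have $N((1+\delta)y)\le\nu+\mu$ and $\nu'\le N'((1-\delta)y)+\mu$. Rounding to a nearby threshold gives, for every $y\in[2/p,1]$,

$$N(y)\le(1+2\delta)\,N'((1-3\delta)y)+O(n^3\delta^{-3}y^{-2}).$$

Multiply by $2y$ and integrate. The omitted range $y<2/p$ contributes at most $4$. We obtain

$$\sum_Jx_j^2\le(1+O(\delta))\sum_Jx_j'^2+O(n^4\delta^{-3}), \tag{4}$$

simultaneously for all $\mathbf X$ and $J$. The same bound holds with the two sums exchanged.

*Removing the copies.* Given $\theta^{(0)}$, the $x_j'^2$ are independent and lie in $[0,1]$. By Lemma 3, their sum has mean

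$$\sigma^2=(1\pm1/d)\,\frac1d\sum_J\|X_j^\circ\|_F^2 .$$

Its variance is at most $\sigma^2$. By Chebyshev's inequality, the sum is within $2\sigma\le\delta\sigma^2+1/\delta$ of its mean with conditional probability at least $3/4$.

Suppose that for a given $\theta^{(0)}$, some $\mathbf X$ and $J$ violate

$$\Big|\sum_Jx_j^2-\sigma^2\Big|\le C\big(\delta\sigma^2+n^4\delta^{-3}\big),$$

where $C$ is a sufficiently large constant. For that choice, (4) or its counterpart fails with conditional probability at least $3/4$. Such $\theta^{(0)}$ thus have probability at most $\frac43\cdot\frac1{2d}\le\frac1d$. Summing over the classes and undoing the normalization proves the lemma with $Q_0=O(mn^5\delta^{-3})$. ∎

**Proof of Lemma 1.** Assume the event of Lemma 4, and choose $R>0$ with $16hQ_0R^2=\delta$. Fix $X$ and define

$$\mathcal N=\sup\big\{\|\mathcal A_\theta(O_1XO_2)\|:\ \|\theta-\theta^{(0)}\|\le R,\ O_1,O_2\text{ unitary}\big\}.$$

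This supremum is finite.

Take $\theta=\theta^{(0)}+\Delta$ in this ball and $M=O_1XO_2$. Put

$$\Gamma_j=V_{<j}(\theta^{(0)})^\dagger V_{<j}(\theta)=e^{-i\Delta_{j-1}P_{j-1}}\cdots e^{-i\Delta_0P_0},\qquad M_j=\Gamma_jM\Gamma_j^\dagger .$$

Then $\operatorname{Tr}(MP_j(\theta))=\operatorname{Tr}(M_jP_j)$.

Fix $j>0$, and let $\Delta_I$ be the restriction of $\Delta$ to $I=[j^-,j)$. The path $\Gamma(s)=V(\theta^{(0)})^\dagger V(\theta^{(0)}+s\Delta_I)$ satisfies $M_j=\Gamma(1)M_{j^-}\Gamma(1)^\dagger$ and

$$\Gamma'(s)=-i\Gamma(s)H_s,\qquad H_s=\sum_{l\in I}\Delta_lP_l(\theta^{(0)}+s\Delta_I).$$

By duality and the Cauchy–Schwarz inequality,

$$\|H_sM_{j^-}\|_1=\max_{O\text{ unitary}}|\operatorname{Tr}(H_sM_{j^-}O)|\le\|\Delta_I\|\,\mathcal N .$$

The same bound holds for $M_{j^-}H_s$. Integrating the commutator gives $\|M_j-M_{j^-}\|_1\le2\|\Delta_I\|\mathcal N$. Each index lies in at most $h$ intervals, so

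$$\|(M_j)_j\|_{\rm v}^2\le\|X\|_1^2+4hR^2\mathcal N^2. \tag{5}$$

The sequences $(\operatorname{Re}M_j)$ and $(\operatorname{Im}M_j)$ also obey (5). Apply Lemma 4 to both and take the supremum:

$$\mathcal N^2\le O(p/d)\|X\|_F^2+2Q_0\|X\|_1^2+\tfrac\delta2\,\mathcal N^2 .$$

Hence $\mathcal N^2=O\big((p/d)\|X\|_F^2+Q_0\|X\|_1^2\big)$. Insert this into (5) and apply Lemma 4 with $M=X$:

$$\Big|\|\mathcal A_\theta(X)\|^2-\frac pd\|X\|_F^2\Big|\le O(\delta)\frac pd\|X\|_F^2+O(Q_0)\|X\|_1^2 .$$

For nonnegative numbers, $|x^2-y^2|\le\kappa y^2+e^2$ implies $|x-y|\le\kappa y+e$. The lemma follows for $Q$ at least $1/R$ and a sufficiently large multiple of $\sqrt{Q_0}$. ∎

## B Convergence of Gradient Descent

**Proof of Theorem 1.** Let $\delta=\epsilon/C_0$ with $C_0$ large, and take $Q$ from Lemma 1. Set

$$s=\delta/p,\qquad k'=\lceil k/\delta^4\rceil,\qquad g_*=\delta\sqrt{p/(dk)} .$$

We have $d/k\ge p/(dk)\ge(n/\epsilon)^{C_1}$. A sufficiently large $C_1$ therefore ensures

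$$\delta\ge1/d,\qquad k'\le\delta^3d,\qquad2Q\le\delta g_*,\qquad2dk(b+n)\delta^{-4}\le p. \tag{6}$$

Write $W=U^\dagger V(\theta)$ and $z=\operatorname{Tr}(\rho W)$. Let $\Pi$ project onto the $k'$ leading eigenvectors of $\rho$, and let $\Pi^\perp=I-\Pi$. Define

$$\mathcal I(\theta)=\|\Pi\rho W\Pi\|_1,\qquad\mathcal J(\theta)=\|\Pi\rho W\Pi^\perp\|_F .$$

The function $\mathcal I$ is the comparison function described in Section 4.1.

If $\|M\|_1\le1$, the second derivative of $\operatorname{Re}\operatorname{Tr}(MW)$ in a unit direction $v$ has absolute value at most $(\sum_j|v_j|)^2\le p$. We use this bound in all Taylor expansions below.

*Initialization.* Hölder's inequality and Lemma 3 give

$$\mathbb E\,\mathcal I(\theta^{(0)})^2\le\mathbb E\operatorname{Tr}(\rho W\Pi W^\dagger)=k'/d\le\delta^3 .$$

Thus $\mathcal I(\theta^{(0)})\le\delta$ with probability at least $1-\delta$.

Next, condition on all but the first $b$ angles. Lemma 3 gives $\mathbb E|z|^2=\|\rho\|_F^2/d\ge d^{-2}$. Up to a phase, $z$ is a polynomial of degree at most one in each of $e^{2i\theta_0},\dots,e^{2i\theta_{b-1}}$. Some coefficient therefore has modulus at least $2^{-b/2}/d$.

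Jensen's formula states that $\mathbb E\ln|a+a'e^{2i\theta}|=\ln\max(|a|,|a'|)$. Applying it to one variable at a time gives $\mathbb E\ln(1/|z|)\le b+n$. Since $|z|\le1$, Markov's inequality shows that the initial value $z_0$ satisfies

$$\ln(1/|z_0|)\le(b+n)/\delta \tag{7}$$

with probability at least $1-\delta$. Assume these two events and that of Lemma 1. Together they have probability at least $1-3\delta$.

*Small gradients force $\mathcal I$ to be large.* Suppose $z\ne0$, and put $u=z/|z|$ and $X=\operatorname{Im}(\bar u\rho W)$. Then $X$ is traceless and $\|X\|_1\le1$. By (3),

$$g:=\nabla|z|=\mathcal A_\theta(X).$$

Write $\bar g=\max(\|g\|,g_*)$. We have

$$2i\,\Pi X\Pi^\perp=\bar u\,\Pi\rho W\Pi^\perp-u\,\Pi W^\dagger\rho\,\Pi^\perp$$

and $\|X\|_F^2\ge2\|\Pi X\Pi^\perp\|_F^2$. Together with (1), this gives $\mathcal J\le\sqrt2\|X\|_F+k'^{-1/2}$.

Now use Lemma 1, (6), and $\sqrt{p/(dk')}\le\delta g_*$. In the ball of radius $1/Q$ around $\theta^{(0)}$, we obtain

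$$\sqrt{\frac p{2d}}\,\mathcal J\le(1+O(\delta))\,\bar g. \tag{8}$$

Let $\Pi_k\le\Pi$ project onto the $k$ leading eigenvectors. Then

$$\mathcal I\ge\|\Pi_k\rho W\|_1-\|\Pi_k\rho W\Pi^\perp\|_1\ge w_\alpha(k)-\sqrt k\,\mathcal J. \tag{9}$$

By (8) and (9), every point of the ball with $\|g\|\le g_*$ satisfies

$$\mathcal I\ge w_\alpha(k)-O(\delta). \tag{10}$$

*Growth of $\mathcal I$.* Fix $\theta'$ in the ball with $z(\theta')\neq0$. By polar decomposition, there is $O=\Pi O\Pi$, unitary on the range of $\Pi$, such that $O^\dagger\rho W(\theta')\Pi$ is positive semidefinite. The function

$$\psi(\theta)=\operatorname{Re}\operatorname{Tr}(O^\dagger\rho W(\theta))$$

is at most $\mathcal I(\theta)$ everywhere, with equality at $\theta'$.

Its gradient at $\theta'$ is $\mathcal A_{\theta'}(Y)$, where

$$Y=\operatorname{Im}(O^\dagger\rho W(\theta'))=\operatorname{Im}(O^\dagger\rho W(\theta')\Pi^\perp).$$

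This matrix has only off-diagonal blocks with respect to $\Pi$. It is therefore traceless, with $\|Y\|_F=\mathcal J(\theta')/\sqrt2$ and $\|Y\|_1\le1$. Lemma 1 and (8) give $\|\nabla\psi(\theta')\|\le(1+O(\delta))\bar g(\theta')$.

Since $\mathcal I(\theta')-\mathcal I(\theta)\le\psi(\theta')-\psi(\theta)$, a Taylor expansion at $\theta'$ yields

$$\mathcal I(\theta')-\mathcal I(\theta)\le(1+O(\delta))\,\bar g(\theta')\,\|\theta'-\theta\|+\frac p2\|\theta'-\theta\|^2. \tag{11}$$

*The trajectory.* Use the subscript $t$ for values at $\theta^{(t)}$. Since $L=1-|z|^2$, the update is

$$\theta^{(t+1)}=\theta^{(t)}+s_tg_t,\qquad s_t=2s|z_t|\le2\delta/p .$$

Expanding $\operatorname{Re}(\bar u_tz)\le|z|$ gives

$$|z_{t+1}|\ge|z_t|+(1-\delta)\,s_t\|g_t\|^2. \tag{12}$$

In particular, $|z_t|$ and $s_t$ are nondecreasing.

Let $\tau$ be the first time with $\|g_\tau\|\le g_*$. Before that time, $|z_t|$ grows in each step by a factor of at least $1+sg_*^2=1+\delta^3/(dk)$. By (6) and (7), $\tau\le p$. By (12), the path length up to $\tau$ is

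$$\sum_{t<\tau}s_t\|g_t\|\le\frac1{g_*}\sum_{t<\tau}s_t\|g_t\|^2\le\frac2{g_*}\le\frac1Q. \tag{13}$$

Thus (10) and (11) apply along this part of the trajectory.

For $t<\tau$, we have $\bar g_t=\|g_t\|$, while $\bar g_\tau=g_*$. Monotonicity of $s_t$ gives

$$2s_t\bar g_t\bar g_{t+1}\le s_t\bar g_t^2+s_{t+1}\bar g_{t+1}^2 .$$

Summing (11) and using (12), we find

$$\mathcal I_\tau\le\mathcal I_0+(1+O(\delta))\Big(\sum_{t<\tau}s_t\|g_t\|^2+sg_*^2\Big)\le|z_\tau|+O(\delta).$$

Combining this with (10) gives $|z_\tau|\ge w_\alpha(k)-O(\delta)$. The loss at time $\tau$ is therefore at most $1-w_\alpha(k)^2+\epsilon$ for large $C_0$. By (12), the bound persists at all later times. The distance bound follows from (13). ∎

## C Hard Targets

We first construct a random walk that approaches the Haar measure in about $d$ steps. For a Clifford unitary $C$, consider the torus of matrices

$$K=C\exp\Big(i\sum_{x\in\{0,1\}^{n-1}}\phi_x\,|x\rangle\langle x|\otimes\sigma^z\Big)C^\dagger\in SU(d). \tag{14}$$

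**Lemma 5.** *Let $K_1,\dots,K_T$ be independent matrices of the form (14), with uniform $C$ and independent uniform phases. There is a coupling with a Haar-random $U_{\rm H}\in SU(d)$ such that*

$$\mathbb E\|K_T\cdots K_1-U_{\rm H}\|_F\le2\pi\sqrt d\,e^{-T/(4d)} .$$

*Proof.* We use the dual form of the contraction argument in [19]. Equip $SU(d)$ with the geodesic distance of the Frobenius metric. Its diameter is at most $2\pi\sqrt d$.

The Lie algebra of the torus (14) is spanned by $i$ times $d/2$ Pauli strings. For uniform $C$, each non-identity string occurs among them, up to sign, with probability at least $1/(2d)$. If $\mathsf R_C$ is the orthogonal projection onto this Lie algebra, every $H\in\mathfrak{su}(d)$ therefore satisfies

$$\mathbb E_C\|H-\mathsf R_CH\|_F^2\le\Big(1-\frac1{2d}\Big)\|H\|_F^2 .$$

Let $f$ be smooth and $1$-Lipschitz. Let $f_C(U)$ be the average of $f(KU)$ over the torus belonging to $C$. This function is $1$-Lipschitz and invariant under left multiplication by the torus. Consequently,

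$$\Big|\frac{d}{ds}f_C(e^{sH}U)\Big|_{s=0}\le\|H-\mathsf R_CH\|_F .$$

Averaging over $C$ shows that one step of the walk multiplies the Lipschitz constant by at most $\sqrt{1-1/(2d)}$. Each step preserves the Haar mean. Hence

$$|\mathbb Ef(K_T\cdots K_1)-\mathbb Ef(U_{\rm H})|\le2\pi\sqrt d\,e^{-T/(4d)} .$$

Kantorovich–Rubinstein duality gives the coupling. ∎

The next lemma is the form of Barrington's construction [20, 21] that we need.

**Lemma 6.** *Let $f:\{0,1\}^{n-1}\to\{0,1\}$ have an AND/NOT circuit of depth $\ell$. For every $g\in SU(2)$, the unitary*

$$g^f=\sum_x|x\rangle\langle x|\otimes g^{f(x)}$$

*is exactly a product of $O(5^\ell)$ Pauli rotations on $n$ qubits.*

*Proof.* If $f$ is a constant or an input bit, then $g^f$ is a single-qubit or controlled gate. Diagonalizing $g$ and using Euler angles expresses it with at most eight Pauli rotations. Negation follows from $g^{1-f}=g\,(g^{-1})^f$.

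Every $g\in SU(2)$ is a commutator $g_1g_2g_1^{-1}g_2^{-1}$. For $g=e^{i\phi\sigma^z}$, take $g_1=e^{i\phi\sigma^z/2}$ and $g_2=i\sigma^x$, and conjugate for general $g$. Then

$$g^{f_1f_2}=g_1^{f_1}\,g_2^{f_2}\,(g_1^{-1})^{f_1}\,(g_2^{-1})^{f_2}.$$

Induction on the depth completes the proof. ∎

**Proof of Lemma 2.** Choose a constant $a\ge1$ such that the depth $\ell$ in Assumption 1 satisfies $5^\ell\le\lambda^a$. Set

$$\lambda=\lceil d^{\gamma/(10a)}\rceil,\qquad T=16dB .$$

For a function $f:\{0,1\}^\lambda\to\{0,1\}$, define

$$\phi_{t,x}=2\pi\sum_{l=1}^{4B}2^{-l}f(t,l,x),\qquad t\le T .$$

The triple $(t,l,x)$ has $O(n)$ bits and is padded to length $\lambda$. Let $K_t$ be (14) with these phases and an independent uniform Clifford unitary.

*Realizability.* Suppose $f$ belongs to the pseudorandom family. Apply Lemma 6 to each digit of each $K_t$. Clifford conjugation preserves Pauli rotations, so $K_T\cdots K_1$ is a product of

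$$O(TB\lambda^a)=O(d^{1+3\gamma/10})$$

Pauli rotations.

Each of them is a Clifford conjugate of a rotation generated by $G_0$. It can be implemented exactly in $2D+1$ layers of the ansatz, with the unused angles set to zero. For large $n$, the whole product thus fits into the first $\lfloor d^{1+\gamma/2}\rfloor$ angles.

Choose the remaining angles uniformly, and call the product of their gates $V_{\rm rest}$. With a random key, this defines $\mathcal D$. The target is

$$U_f=V_{\rm rest}K_T\cdots K_1 .$$

*Truly random functions.* Now let $f$ be uniformly random. Its phases can be coupled to independent uniform phases with error at most $2\pi2^{-4B}$ each. Multiplication by the independent $V_{\rm rest}$ preserves both distances and the Haar measure. Lemma 5 and Markov's inequality give a coupling with

$$\|U_f-U_{\rm H}\|\le2^{-3B}$$

except with probability $d^{O(1)}2^{-B}$.

A column of $U_{\rm H}$ is uniform on the unit sphere. The real and imaginary parts of its entries therefore have densities bounded by $\sqrt d$. Except with probability $d^{O(1)}2^{-B}$, all these numbers are farther than $2^{1-2B}$ from every multiple of $2^{-B}$. Outside these two exceptional events, $U_f$ and $U_{\rm H}$ have the same digits.

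*Reduction.* With oracle access to $f$, a circuit of size $d^{O(1)}=\lambda^{O(1)}$ can compute the entries of $U_f$ to accuracy $2^{-3B}$. Let it abort if a computed real or imaginary part is within $2^{-2B}$ of a multiple of $2^{-B}$. Otherwise, it knows the digits of $U_f$ exactly.

For random $f$, it aborts with probability $d^{-\omega(1)}$ by the preceding paragraph. By Assumption 1, the same holds for pseudorandom $f$. A distinguisher for the digits would therefore distinguish pseudorandom from random $f$, with the same advantage up to $d^{-\omega(1)}$. ∎

It remains to make the parameter count for Haar-random targets quantitative.

**Lemma 7.** *Let $p\le d^2$, $d^{-2}\le\eta<1$, and $k\ge Cnp/(\eta^2d)$ for a sufficiently large constant $C$. Fix a sample $|\alpha\rangle$. With probability at least $1-e^{-p}$, every product $V$ of at most $p$ Pauli rotations satisfies*

$$|\operatorname{Tr}(\rho U_{\rm H}^\dagger V)|\le w_\alpha(k)+\eta .$$

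*Proof.* Let $\rho'$ be the part of $\rho$ belonging to the eigenvalues $c_i$ with $i>k$. The other eigenvalues contribute at most $w_\alpha(k)$ to the overlap.

For fixed $V$, the real and imaginary parts of $\operatorname{Tr}(\rho'U_{\rm H}^\dagger V)$ have mean zero. By (1), they are $k^{-1/2}$-Lipschitz in the Frobenius norm. A $\Lambda$-Lipschitz function on $SU(d)$ exceeds its mean by $y$ with probability at most $\exp(-(d-2)y^2/(24\Lambda^2))$ [28, Theorem 5.17]. Hence

$$\Pr\big[|\operatorname{Tr}(\rho'U_{\rm H}^\dagger V)|>\eta/2\big]\le4e^{-\Omega(dk\eta^2)} .$$

Rounding every angle to a grid of spacing $\eta/p$ changes $V$ by at most $\eta/2$ in operator norm. Including the choice of Pauli strings, there are at most $(8d^2p/\eta)^p=e^{O(np)}$ rounded circuits. A union bound proves the claim. ∎

**Proof of Theorem 2.** Let $k=C_2np/(\epsilon^2d)$. Consider the following test on the digits of a unitary $U$. It runs the learner and estimates $|\operatorname{Tr}(\rho U^\dagger\hat V)|^2-w_\alpha(k)^2$ to accuracy $\epsilon/4$. It accepts if the estimate exceeds $3\epsilon/4$. With approximations to $\rho$ and $w_\alpha(k)$ as advice, the test has size $d^{O(1)}$.

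The test accepts whenever the learner violates the claimed bound. For Haar-random $U$, apply Lemma 7 with $\eta=\epsilon/6$ and $C_2$ large. Except with probability $e^{-p}$, the estimated quantity is at most $\epsilon/2$, and the test rejects. By Lemma 2, it accepts the realizable targets with probability $d^{-\omega(1)}$. ∎

## D Entropy and Risk

**Proof of Corollary 1.** Draw an index $i$ with probability $c_i$, and set $Z=-\ln c_i$. At most $k$ coefficients are at least $1/k$. Among the $k$ largest coefficients, those below $1/(nk)$ have total weight at most $1/n$. Therefore,

$$\Pr[Z\le\ln k]\le w_\alpha(k)\le\Pr[Z\le\ln k+\ln n]+1/n .$$

For $|\alpha\rangle=|\beta\rangle^{\otimes n}$, the variable $Z$ is a sum of $n$ independent, identically distributed bounded variables, and its mean is $E$. With $\epsilon=1/n$, both theorems apply with

$$\ln k=\ln(p/d)+O(\ln n).$$

The ratio $E/\ln d$ does not depend on $n$. The law of large numbers thus gives $w_\alpha(k)\to1$ in the first case and $w_\alpha(k)\to0$ in the second.

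In the third case, $v>0$ and $0<E/\ln d<1$. For large $n$, we then have $d^{1+\gamma}\le p\le d^2$ with a suitable fixed $\gamma>0$. The central limit theorem gives $w_\alpha(k)\to\mathsf N(x)$ for both values of $k$. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $|\alpha\rangle=|\Phi\rangle$ and $\epsilon=1/n$. The Schmidt weight in its bound is at most $C_2n^3p/d^2=o(1)$. Hence $L_{U,\Phi}(\hat V)=1-o(1)$ with probability $1-o(1)$, and (2) gives the claim. ∎
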